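# A Short Proof of the Null Limit of the Supremum-Norm Based Test for Several Covariance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Zhou and Zhang (2016) compare the covariance functions of $k$ functional samples through the supremum of a between-group sum of squares. Their main theorem identifies the null limit of this statistic for Gaussian data. We give a short proof which assumes no smoothness, continuity or boundedness of the curves. Each curve is regressed on finitely many of its own values, so that the centred and scaled sample covariance function splits into three terms. The first is finite-dimensional, the second is exactly Gaussian given the regressors, and the third is small by one Gaussian comparison. Neither chaining nor tightness of the processes is used, and an example shows that tightness can fail under the assumptions of the theorem. The group sizes need not grow proportionally.

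KEY WORDS: Covariance function; functional data; Gaussian comparison; supremum-norm based test; Wishart distribution.

Short Title: Null limit of the supremum-norm based test

## 1 Introduction

When the observations in a study are curves, their variability is described by a covariance function. Many procedures for comparing groups of curves presume that this function is common to all groups; see Ramsay and Silverman (2005) and Zhang (2013) for background.

Several tests of this presumption are available. Panaretos et al. (2010) and Fremdt et al. (2013) treated two samples by dimension reduction, and Guo and Zhang (2016) studied an $L^2$-norm based test for several samples. To gain power for highly correlated data, Guo, Zhou and Zhang (2016) replaced the integral with a supremum. Their Theorem 1 gives the asymptotic null distribution of the resulting statistic $T_{\max}$, and it is the subject of this note. We do not treat their further results on the bootstrap and on local alternatives. Their proofs are deferred to a supplement which we have not seen, so our comparison is with the other arguments in the literature.

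The usual route to such a limit is a functional central limit theorem followed by the continuous mapping theorem. The central limit theorem in $L^2$ is not enough, because the supremum is not continuous on $L^2$. One therefore proves tightness in the supremum norm from regularity and entropy conditions, as in Jain and Marcus (1975) and Dette et al. (2020). The closest result we know is Proposition 3.1 of Dette and Kokot (2020), which gives the two-sample limit for Hölder continuous curves that may be dependent and non-Gaussian. However, the theorem of Guo, Zhou and Zhang has no regularity condition, and tightness may fail under its assumptions. Giessing (2023) studied Gaussian approximation of suprema for classes that need not be Donsker, but his bound for processes still involves a modulus of continuity; see also Section 3.2.

We avoid tightness by a regression. Approximating a process by a finite-dimensional one is a classical device (Ledoux and Talagrand 1991, Chapter 10), in which the residual normally has to be small in norm. Here it only has to have small variance. The reason is that the terms linear in the residual need no estimate, since their conditional distribution is known exactly. This fact is familiar from partitioned Wishart matrices (Bartlett 1933; Muirhead 1982, Section 3.2). The term quadratic in the residual is controlled by a moment bound of Koltchinskii and Lounici (2017). We prove that bound in full, following the decoupling argument of van Handel (2017, Section 5) and a comparison due to Chevet (1978). These ingredients are all known. Our contribution is to combine them into a direct proof of the whole theorem.

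Section 2 states the results and explains the argument. Section 3 gives three examples concerning the assumptions. The Appendix contains the complete proofs.

## 2 Main Results

Consider $k\ge2$ independent samples of curves on a compact interval $\mathcal T$,

$$y_{ij}(t)=\eta_i(t)+v_{ij}(t),\qquad j=1,\dots,n_i;\ i=1,\dots,k, \tag{2.1}$$

where $v_{i1},\dots,v_{in_i}$ are i.i.d. centred processes with covariance function $\gamma_i$. The null hypothesis is

$$H_0:\ \gamma_1=\cdots=\gamma_k=:\gamma. \tag{2.2}$$

Put $n=\sum_i n_i$, and let $\bar y_i$ be the $i$th sample mean function. Define

$$\hat\gamma_i(s,t)=\frac1{n_i-1}\sum_{j=1}^{n_i}[y_{ij}(s)-\bar y_i(s)][y_{ij}(t)-\bar y_i(t)],\qquad \hat\gamma=\sum_{i=1}^k\frac{n_i-1}{n-k}\,\hat\gamma_i,$$

$$SSB_n(s,t)=\sum_{i=1}^k(n_i-1)[\hat\gamma_i(s,t)-\hat\gamma(s,t)]^2,\qquad T_{\max}=\sup_{s,t\in\mathcal T}SSB_n(s,t).$$

The theorem of Guo, Zhou and Zhang (2016) uses two conditions.

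### Assumption A

1. The processes $v_{ij}$ are Gaussian.
2. For each $i$, the ratio $n_i/n$ has a limit $\tau_i\in(0,1)$ as $n\to\infty$.

Write $GP(0,\kappa)$ for a centred Gaussian process with covariance function $\kappa$, and set

$$\varpi_\kappa[(s_1,t_1),(s_2,t_2)]=\kappa(s_1,s_2)\kappa(t_1,t_2)+\kappa(s_1,t_2)\kappa(s_2,t_1). \tag{2.3}$$

Let $v\sim GP(0,\gamma)$, let $w_1,\dots,w_k$ be i.i.d. $GP(0,\varpi_\gamma)$, and put

$$T_0=\sup_{s,t\in\mathcal T}\sum_{i=1}^{k-1}w_i^2(s,t).$$

As usual, the suprema refer to separable versions of $SSB_n$ and $\sum_{i<k}w_i^2$. Thus there is a countable set $D\subset\mathcal T$ such that all of them are almost surely suprema over $D^2$. The proofs work for any countable $D$. From now on all processes are indexed by $D$ or $D^2$, the supremum norm is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$. Assumption A allows unbounded curves, so convergence in distribution is understood in $[0,\infty]$. When $T_0$ is finite, this is the ordinary notion.

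**Theorem 1.** *Suppose that A1, A2 and (2.2) hold. Then $T_{\max}\xrightarrow{d}T_0$ as $n\to\infty$. The same is true if A2 is weakened to $\min_i n_i\to\infty$. The limit $T_0$ is almost surely finite if $\mathrm E\|v\|<\infty$, and almost surely infinite otherwise.*

The first assertion is Theorem 1 of Guo, Zhou and Zhang (2016). We deduce it from a statement about one sample.

For $x\sim GP(0,\kappa)$, let $\mathbf x(t)\in\mathbb R^m$ be a vector of $m$ independent copies of $x$, and write

$$Z_m^x(s,t)=m^{-1/2}\,[\mathbf x(s)^T\mathbf x(t)-m\kappa(s,t)],\qquad W^x\sim GP(0,\varpi_\kappa). \tag{2.4}$$

The products $x(s)x(t)$ have covariance function $\varpi_\kappa$. By the multivariate central limit theorem, the finite-dimensional distributions of $Z_m^x$ therefore converge to those of $W^x$.

For almost surely bounded processes $X,Y$ on $D^2$, let

$$\beta(X,Y)=\sup_\Phi|\mathrm E\Phi(X)-\mathrm E\Phi(Y)|.$$

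Here $\Phi$ ranges over the 1-Lipschitz maps $\ell^\infty(D^2)\to[0,1]$ that are measurable for the $\sigma$-field generated by the coordinates. The distance $\beta$ depends only on the two laws and obeys the triangle inequality. For any joint realization of $X$ and $Y$,

$$\beta(X,Y)\le \mathrm E\min\{1,\|X-Y\|\}. \tag{2.5}$$

**Theorem 2.** *If $v\sim GP(0,\gamma)$ and $\mathrm E\|v\|<\infty$, then $Z_m^v$ and $W^v$ are almost surely bounded, and $\beta(Z_m^v,W^v)\to0$ as $m\to\infty$.*

The proof rests on one identity. Regression on finitely many values of $v$ gives $v(t)=\boldsymbol\xi^T\mathbf e(t)+u(t)$, where $\boldsymbol\xi\sim N(\mathbf 0,\mathbf I_r)$, the function $\mathbf e$ is deterministic, and the residual $u$ is independent of $\boldsymbol\xi$. For $m$ copies this reads $\mathbf v(t)=\boldsymbol\Xi\mathbf e(t)+\mathbf u(t)$, with $\boldsymbol\Xi$ an $m\times r$ standard Gaussian matrix. Put

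$$\mathbf S_m=\boldsymbol\Xi^T\boldsymbol\Xi/m,\qquad \mathbf G_m=\sqrt m\,(\mathbf S_m-\mathbf I_r),\qquad \mathbf c_m(t)=\boldsymbol\Xi^T\mathbf u(t)/\sqrt m.$$

Expanding the product in (2.4) yields

$$Z_m^v(s,t)=\underbrace{\mathbf e(s)^T\mathbf G_m\mathbf e(t)}_{\text{finite-dimensional}}+\underbrace{\mathbf e(s)^T\mathbf c_m(t)+\mathbf e(t)^T\mathbf c_m(s)}_{\text{Gaussian given }\boldsymbol\Xi}+\underbrace{Z_m^u(s,t)}_{\text{small}}. \tag{2.6}$$

For large $m$, the last term is small as soon as $u$ has uniformly small variance, even if $\|u\|$ is not small. This is why the curves need not be continuous.

## 3 Three Examples

The examples are not used in the proofs. In them, $g_1,g_2,\dots$ are i.i.d. $N(0,1)$ and $\theta_j=\{\log(j+2)\}^{-1/2}$.

### 3.1 A Finite Limit without Tightness

On $\mathcal T=[0,1]$, let $v(0)=0$ and $v(t)=\theta_jg_j$ for $1/(j+1)<t\le1/j$. Take $D$ to be the rational points. A union bound on the Gaussian tails gives $\mathrm E\|v\|<\infty$, so Theorem 1 holds with a finite limit.

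The variables $W^v(1,1/j)$, $j\ge2$, are independent with variances $\theta_1^2\theta_j^2\le\theta_j^2$. For any fixed bounded function $f$, therefore,

$$\sum_{j\ge2}P\{|W^v(1,1/j)-f(1,1/j)|>1\}\ \ge\ \sum_{j\ge2}P\{|g_1|>1/\theta_j\}=\infty.$$

By the Borel–Cantelli lemma, $\|W^v-f\|>1$ almost surely. Every ball of radius one thus has probability zero, and so does every compact set. Hence no argument through tightness in the supremum norm can prove Theorem 1 as stated.

If each $\theta_j$ is replaced by 1, the variance function stays bounded but $T_0=\infty$. Both cases of Theorem 1 therefore occur.

### 3.2 Moment Conditions Are Not Enough

One might hope to use only the moments of the norms of the summands and the boundedness of the Gaussian limit. Let $X=(X_j)_{j\ge1}$ have independent symmetric coordinates in $\{-1,0,1\}$, with $P(X_j\ne0)=\theta_j^2$. Then $\|X\|\le1$, and the Gaussian sequence $(\theta_jg_j)$ with the same covariance is bounded. However, $\sum_j(\theta_j^2/2)^m=\infty$. Among $m$ independent copies of $X$, some coordinate almost surely equals 1 in all of them. Their normalized sum then has norm $\sqrt m$, which diverges.

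Keeping only the first $d$ coordinates, with $d$ large relative to $m$, shows that no dimension-free approximation can rest on these quantities alone. In particular, the finite-dimensional Proposition 1 of Giessing (2023), as stated in the version cited below, cannot serve as a shortcut.

### 3.3 The Choice of Version

Let $U$ be uniform on $(0,1)$ and $v(t)=U^{-1}1\{t=U\}$. This is a non-separable version of the zero Gaussian process, for which $T_0=0$. Take $k=2$ and $n_1=n_2=m$, and let $U_*$ be the smallest of the uniform variables in the first sample. Then

$$SSB_n(U_*,U_*)=\frac{m-1}{2m^2U_*^4}\to\infty\quad\text{in probability}.$$

Some convention on versions is therefore a necessary part of the statement of the theorem.

## Appendix

Besides the central limit theorem and Skorokhod's representation theorem, both in Euclidean space, we use two textbook facts. In them, $X$ and $Y$ are centred Gaussian processes on a countable set.

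* **Sudakov–Fernique inequality** (Vershynin 2018, Theorem 7.2.11). If $\mathrm E(X_p-X_q)^2\le\mathrm E(Y_p-Y_q)^2$ for all $p,q$, then $\mathrm E\sup_pX_p\le\mathrm E\sup_pY_p$.
* **Integrability of Gaussian suprema** (Fernique 1970; Landau and Shepp 1970). If $P(\|X\|<\infty)>0$, then $\mathrm E\|X\|<\infty$.

The second fact is needed only when $\mathrm E\|v\|=\infty$. We also use rotation invariance: if $\mathbf x$ is a vector of i.i.d. centred Gaussian processes and $\mathbf U$ is a fixed matrix with orthonormal columns, then the components of $\mathbf U^T\mathbf x$ are i.i.d. with the same law.

**Lemma 1.** *Let $x$ be a centred Gaussian process on $D$ with $\sup_t\mathrm{Var}\,x(t)\le\sigma^2$ and $\mathrm E\|x\|\le M$. Then*

$$\mathrm E\|Z_m^x\|\le7\sigma M+4M^2/\sqrt m,\qquad \mathrm E\|W^x\|\le7\sigma M.$$

**Proof.** By monotone convergence we may assume that $D$ is finite. The second bound then follows from the first by the central limit theorem and Fatou's lemma.

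Let $\mathbf x'$ be an independent copy of $\mathbf x$. Apply Jensen's inequality, and then replace $(\mathbf x,\mathbf x')$ by $(\mathbf x+\mathbf x',\mathbf x-\mathbf x')/\sqrt2$, which has the same law. This gives

$$\begin{aligned}\sqrt m\,\mathrm E\|Z_m^x\|&\le\mathrm E\max_{s,t}|\mathbf x(s)^T\mathbf x(t)-\mathbf x'(s)^T\mathbf x'(t)|\\&=\mathrm E\max_{s,t}|\mathbf x'(s)^T\mathbf x(t)+\mathbf x(s)^T\mathbf x'(t)|\ \le\ 2\,\mathrm E\max_{s,t}|\mathbf x'(s)^T\mathbf x(t)|.\end{aligned}\tag{A.1}$$

Let $A$ be a countable subset of the ball $\{|\mathbf a|\le R\}$ in $\mathbb R^m$. For $\mathbf a,\mathbf b\in A$, the increment

$$\mathbf a^T\mathbf x(t)-\mathbf b^T\mathbf x(s)=\mathbf a^T[\mathbf x(t)-\mathbf x(s)]+(\mathbf a-\mathbf b)^T\mathbf x(s)$$

has variance at most $2R^2\mathrm E[x(t)-x(s)]^2+2\sigma^2|\mathbf a-\mathbf b|^2$. This is the variance of the corresponding increment of $\sqrt2\,[Rx(t)+\sigma\mathbf a^T\mathbf g]$, where $\mathbf g\sim N(\mathbf 0,\mathbf I_m)$ is independent of everything else. By the Sudakov–Fernique inequality,

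$$\mathrm E\sup_{\mathbf a\in A,\,t\in D}\mathbf a^T\mathbf x(t)\le\sqrt2\,\Big[RM+\sigma\,\mathrm E\sup_{\mathbf a\in A}\mathbf a^T\mathbf g\Big]. \tag{A.2}$$

Taking $A$ dense in the unit sphere gives $\mathrm E\max_t|\mathbf x(t)|\le\sqrt2(M+\sigma\sqrt m)$.

Next condition on $\mathbf x'$, and take $A=\{\pm\mathbf x'(s):s\in D\}$ and $R=\max_s|\mathbf x'(s)|$. We have just bounded $\mathrm ER$. Given $\mathbf g$, the process $\mathbf g^T\mathbf x'$ has the law of $|\mathbf g|x$, so $\mathrm E\max_s|\mathbf g^T\mathbf x'(s)|\le\sqrt mM$. Averaging (A.2) over $\mathbf x'$ gives

$$\mathrm E\max_{s,t}|\mathbf x'(s)^T\mathbf x(t)|\le2M^2+(2+\sqrt2)\,\sigma M\sqrt m.$$

Substitute this in (A.1) and note that $4+2\sqrt2<7$. $\square$

**Proof of Theorem 2.** Put $M=\mathrm E\|v\|$. Then $\gamma(t,t)=(\pi/2)(\mathrm E|v(t)|)^2\le\pi M^2/2$, so $Z_m^v$ and $W^v$ are almost surely bounded by Lemma 1. Fix $\varepsilon>0$.

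*Step 1: the regression.* Suppose that $v(t_1),\dots,v(t_N)$ are pairwise more than $\varepsilon$ apart in $L^2(P)$. Comparison with i.i.d. standard normal variables $g_j$, by the Sudakov–Fernique inequality, gives $(\varepsilon/\sqrt2)\,\mathrm E\max_{j\le N}g_j\le M$. This bounds $N$, so there is a finite maximal family of this kind. Every $v(t)$ is within $\varepsilon$ of one of its members.

Let $\boldsymbol\xi=(\xi_1,\dots,\xi_r)^T$ be an orthonormal basis of the span of this family, and put

$$\mathbf e(t)=\mathrm E[v(t)\boldsymbol\xi],\qquad u(t)=v(t)-\boldsymbol\xi^T\mathbf e(t).$$

The Gaussian process $u$ is independent of $\boldsymbol\xi$, and $\mathrm{Var}\,u(t)\le\varepsilon^2$ for all $t$. Jensen's inequality gives $\mathrm E\|u\|\le M$. The function $\mathbf e$ is bounded because $|\mathbf e(t)|^2\le\gamma(t,t)$. If $\kappa$ is the covariance function of $u$ and $p(s,t)=\mathbf e(s)^T\mathbf e(t)$, then $\gamma=p+\kappa$, and (2.6) holds.

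*Step 2: the sample process.* Let $\boldsymbol\rho$ be a vector of $r$ independent copies of $u$, independent of $\boldsymbol\Xi$. For $r\times r$ matrices $\mathbf A,\mathbf B$, define

$$H_{\mathbf A,\mathbf B}(s,t)=\mathbf e(s)^T\mathbf A\mathbf e(t)+\mathbf e(s)^T\mathbf B\boldsymbol\rho(t)+\mathbf e(t)^T\mathbf B\boldsymbol\rho(s).$$

Given $\boldsymbol\Xi$, both $\mathbf c_m$ and $\mathbf S_m^{1/2}\boldsymbol\rho$ are centred Gaussian processes with matrix covariance function $\kappa(s,t)\mathbf S_m$. By (2.6), $Z_m^v-Z_m^u$ therefore has the law of $H_m:=H_{\mathbf G_m,\mathbf S_m^{1/2}}$. From (2.5) and Lemma 1,

$$\beta(Z_m^v,H_m)\le\mathrm E\|Z_m^u\|\le7\varepsilon M+4M^2/\sqrt m. \tag{A.3}$$

*Step 3: the finite-dimensional limit.* By the central limit theorem, $\mathbf G_m\xrightarrow{d}\mathbf G$, a centred Gaussian matrix with $\mathrm{Cov}(G_{ab},G_{cd})=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. By Skorokhod's theorem we may realize these matrices, independently of $\boldsymbol\rho$, so that $\mathbf G_m\to\mathbf G$ almost surely. Then $\mathbf S_m^{1/2}=(\mathbf I_r+\mathbf G_m/\sqrt m)^{1/2}\to\mathbf I_r$ as well.

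Put $H=H_{\mathbf G,\mathbf I_r}$. Since $\mathbf e$ and almost every path of $\boldsymbol\rho$ are bounded, $\|H_m-H\|\to0$ almost surely. By (2.5) and bounded convergence,

$$\beta(H_m,H)\to0. \tag{A.4}$$

*Step 4: the limit process.* Substitute $\gamma=p+\kappa$ in the definition (2.3) of $\varpi_\gamma$. The two terms containing only $p$ form the covariance of $\mathbf e(s)^T\mathbf G\mathbf e(t)$. The four mixed terms form the covariance of $\mathbf e(s)^T\boldsymbol\rho(t)+\mathbf e(t)^T\boldsymbol\rho(s)$. The remaining two terms form $\varpi_\kappa$. Thus $W^v$ has the law of $H+W^u$ with independent summands, and Lemma 1 gives

$$\beta(H,W^v)\le\mathrm E\|W^u\|\le7\varepsilon M. \tag{A.5}$$

By (A.3)–(A.5), $\limsup_m\beta(Z_m^v,W^v)\le14\varepsilon M$. Let $\varepsilon\to0$. $\square$

**Proof of Theorem 1.** We assume only that $\min_in_i\to\infty$, which follows from A2. We start from the projection form of $SSB_n$ used by Guo, Zhou and Zhang (2016). Put $z_i=\sqrt{n_i-1}\,(\hat\gamma_i-\gamma)$. Let $\mathbf P_n$ be the orthogonal projection of $\mathbb R^k$ onto the orthogonal complement of $(\sqrt{n_1-1},\dots,\sqrt{n_k-1})^T$, and define

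$$N_n(x_1,\dots,x_k)=\sup_{s,t\in D}\big|\mathbf P_n[x_1(s,t),\dots,x_k(s,t)]^T\big|.$$

The $i$th component of $\mathbf P_n(z_1,\dots,z_k)^T$ is $\sqrt{n_i-1}\,(\hat\gamma_i-\hat\gamma)$. Hence $N_n(z_1,\dots,z_k)=\sqrt{T_{\max}}$.

An orthogonal projection of rank $q$ can be written as $\mathbf U\mathbf U^T$, where $\mathbf U$ has $q$ orthonormal columns. Apply rotation invariance to the centring projection in $\hat\gamma_i$, which has rank $n_i-1$, and to $\mathbf P_n$, which has rank $k-1$. For every $n$ this gives

$$z_i\overset d=Z^v_{n_i-1},\qquad N_n(w_1,\dots,w_k)\overset d=\sqrt{T_0}.$$

*Case 1: $\mathrm E\|v\|<\infty$.* By Theorem 2, $T_{\max}$ and $T_0$ are almost surely finite. The map $N_n$ is measurable and is 1-Lipschitz in each argument. Take the $w_i$ independent of the data, and replace the independent processes $z_i$ by $w_i$ one at a time, conditioning on the other arguments. For every 1-Lipschitz function $f:[0,\infty)\to[0,1]$, Theorem 2 gives

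$$\big|\mathrm Ef(\sqrt{T_{\max}})-\mathrm Ef(\sqrt{T_0})\big|\le\sum_{i=1}^k\beta(Z^v_{n_i-1},W^v)\to0.$$

Hence $T_{\max}\xrightarrow{d}T_0$.

*Case 2: $\mathrm E\|v\|=\infty$.* Choose $s_0\in D$ with $\sigma_0=\gamma(s_0,s_0)^{1/2}>0$. By (2.3), $w_1(s_0,\cdot)$ has the law of $\sigma_0v+g\,\gamma(s_0,\cdot)$, where $g\sim N(0,1)$ is independent of $v$. Jensen's inequality gives $\mathrm E\|w_1\|\ge\sigma_0\mathrm E\|v\|=\infty$. By the integrability of Gaussian suprema, $T_0\ge\|w_1\|^2=\infty$ almost surely.

Case 1 applies with $D$ replaced by any finite subset $F$. For every $c<\infty$, therefore,

$$\limsup_{n\to\infty}P(T_{\max}\le c)\le P\Big\{\max_{s,t\in F}\sum_{i=1}^{k-1}w_i^2(s,t)\le c\Big\}.$$

As $F$ increases to $D$, the right side decreases to $P(T_0\le c)=0$. Thus $T_{\max}\to\infty=T_0$ in probability. $\square$
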